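# The reachable set of the one-dimensional Fokker–Planck equation under bilinear control of the drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation
$$u_t-u_{xx}+\big((\mu_0+p_1(t)\mu_1+\dots+p_m(t)\mu_m)u\big)_x=0$$
on $(-1,1)$, with perfectly reflecting or absorbing boundary conditions. The profiles $\mu_j$ are holomorphic near the closed square $\overline D$ with diagonal $[-1,1]$, and the scalar controls $p_j$ belong to $H^1(0,T)$. We determine the reachable set exactly, under a rank condition at the endpoints and a Lie bracket condition. Both hold for the two profiles $1$ and $x^3$. The set depends neither on $T>0$ nor on the initial probability measure. In the reflecting case it consists of the probability densities that are positive on $[-1,1]$ and extend holomorphically to $D$ with square-integrable third derivative.

One control never reaches this whole set. For one control on $(0,1)$, with an odd profile satisfying nonvanishing conditions, we identify the reachable set near the ground state. For controls that are only square-integrable we obtain two inclusions rather than an equality.

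## 1. Introduction

We ask which states can be reached by solutions of the Fokker–Planck equation
$$
\begin{cases}u_t-u_{xx}+(b_{p(t)}u)_x=0,&(t,x)\in(0,T)\times I,\\ u(0)=u_0,\end{cases}\tag{1.1}
$$
where $I=(-1,1)$, $b_p=\mu_0+p\cdot\mu$, $\mu=(\mu_1,\dots,\mu_m)$, and

i) the profiles $\mu_0,\dots,\mu_m$ are real on the real axis and holomorphic near the closure of the square $D=\{x+iy:|x|+|y|<1\}$;

ii) the bilinear control $p:[0,T]\to\mathbb R^m$ depends on time only;

iii) the boundary condition at $x=\pm1$ is perfectly reflecting or absorbing:
$$\text{(R)}\quad u_x=b_{p(t)}u,\qquad\qquad\text{(A)}\quad u=0.$$

The datum $u_0$ is a probability measure, on $\overline I$ in case (R) and on $I$ in case (A). Thus $u(t)$ is the density of the diffusion $dX_t=b_{p(t)}(X_t)\,dt+\sqrt2\,dW_t$, reflected or killed at the endpoints.

Ball, Marsden and Slemrod [6] showed that bilinear systems with bounded control operators are not exactly controllable in an infinite-dimensional state space. For the one-dimensional Schrödinger and wave equations, Beauchard and Laurent [7] found spaces in which the reachable set contains a neighbourhood of the ground state.

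For parabolic equations, the literature on exact bilinear controllability has concentrated on special targets. Alabau-Boussouira, Cannarsa and Urbani proved local controllability to eigensolutions in [3]. In [4] they obtained local and semi-global controllability to the ground state for unbounded control operators. That result applies to (1.1) with $m=1$, under absorbing or Neumann conditions. Case (R), the one that conserves probability, is left open in [4, Section 5.1], because the domain of the operator then depends on the control. Duca, Pozzoli and Urbani [10] steer every positive state of a heat equation on the circle to the ground state, in small time, with several controlled potentials. Duprez and Lissy [11] prove local controllability to trajectories of the Fokker–Planck equation with controls that depend on both time and space.

Reachable sets are much better understood for additive boundary controls. After [21, 8, 16], Hartmann and Orsoni [17] proved that the reachable space of the heat equation with $L^2$ Dirichlet controls is the Bergman space of $D$. Smoother inputs are treated in [18]. Lower order terms and semilinear equations are studied in [12, 13, 20], where the nonlinear results concern small targets.

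Our aim is to describe the whole reachable set of (1.1), with no smallness assumption. We use two hypotheses, in which $[f,g]=fg'-f'g$.

**(H1)** The map $q\mapsto(q\cdot\mu(-1),\,q\cdot\mu(1))$ is onto $\mathbb R^2$.

**(H2)** For all $n$ and all $x_1<\dots<x_n$ in $I$, evaluation at these points maps the Lie algebra generated by $\mu_1,\dots,\mu_m$ onto $\mathbb R^n$.

Both hold for $\mu=(1,x^3)$, that is, for a uniform force and a quartic trap. Under (H1), (H2) and (R), Theorem 3.1 states that for every $T>0$ and every $u_0$,
$$
\{u(T):p\in H^1(0,T;\mathbb R^m)\}=\Big\{u\text{ holomorphic in }D:\ u'''\in L^2(D),\ u>0\text{ on }\overline I,\ \int_Iu=1\Big\}.
$$
It gives a similar equality under (A). We know of no published description of this kind for the Fokker–Planck equation with scalar controls, even near the equilibrium.

The proof starts from the observation that $\dot p$ acts as a Dirichlet boundary control on the fourth derivative of a transformed state. Its action in the interior is of lower order. This lets us solve the problem backward from any admissible target. We then show that a finite-codimensional set of data, in a *weak* topology, is steered exactly to that target. Finally, fast transport and Brouwer's theorem allow us to hit this set from any initial measure.

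Section 2 sets up the equation in spaces of holomorphic functions. Section 3 proves the main result and discusses $L^2$ controls, for which we do not obtain an exact description. Section 4 contains two scalar-input results, which cover the reflecting case left open in [4] for a class of profiles. Section 5 gives applications to

a) explicit targets for polynomial drifts,

b) Gibbs states and arbitrary trajectories,

c) the minimal time to reach the ground state solution under absorbing conditions.

## 2. Preliminaries

We treat both boundary conditions together. Set
$$
\kappa=0,\quad F(t,x)=2\int_{[-1,x]}u(t)-1\quad\text{in case (R)},\qquad\kappa=1,\quad F=u\quad\text{in case (A)}.
$$
Then (1.1) becomes
$$
F_t=L_{p(t)}F,\qquad F(t,\pm1)=\pm(1-\kappa),\qquad L_pF:=F_{xx}-b_pF_x-\kappa b_p'F.\tag{2.1}
$$
Indeed, in case (R) we have $F_t=2(u_x-b_pu)$, so reflection means that the boundary values of $F$ are constant. We take (2.1) as the definition of the solution. Its boundary condition does not involve the control.

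We recall some standard facts for $p\in L^2$. The difference of two solutions of (2.1) is propagated by the evolution operator $S_p(t,s)$ of the homogeneous Dirichlet problem. That problem and its adjoint have unique strict solutions, that is, solutions in $H^1_tL^2_x\cap L^2_tH^2_x$, for data in $H^1_0$ (see [4, Proposition 2.4]). By transposition and energy estimates:

- problem (2.1) is well posed in $H^{-1}=H^{-1}(I)$, and $F(T)$ depends continuously on $(F(0),p)\in H^{-1}\times L^2$;
- $S_p(t,s)$ is bounded on $L^2$, and from $H^{-1}$ to $H_0^1$ when $t>s$.

The maximum principle gives $u\ge0$. The mass of $u$ equals $1$ in case (R) and is at most $1$ in case (A).

Let $\mathcal A^n$ be the real Hilbert space of holomorphic functions on $D$ that are real on $I$ and whose $n$-th derivative is in $L^2(D)$. By Poincaré's inequality it is a closed subspace of $H^n(D)$, whose norm we use. In particular, $\mathcal A^4\subset C^2(\overline D)$. Functions that are holomorphic near $\overline D$ and real on $I$ are multipliers of $\mathcal A^n$.

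We identify a holomorphic function with its restriction to $I$. The mean value inequality gives $\int_I(1-|x|)w^2\,dx\le C\|w\|_{\mathcal A^0}^2$. By Hardy's inequality, $\mathcal A^0$ is therefore continuously embedded in $H^{-1}$.

For $g=(g_-,g_+)\in L^2(0,T;\mathbb R^2)$, consider the solution by transposition of
$$
w_t=w_{xx}+f,\qquad w(t,\pm1)=g_\pm(t),\qquad w(0)=w_0.\tag{2.2}
$$
We write $w(t)=\Phi_tg$ when $f=0$ and $w_0=0$, and we denote the Dirichlet heat semigroup by $e^{t\Delta}$.

**Theorem 2.1** (Hartmann and Orsoni [17]). *For every $T>0$, the range of $\Phi_T$ is $\mathcal A^0$.*

The statement in [17] is for complex controls, and this version follows by taking real parts. By the closed graph theorem, $\Phi_T$ is bounded into $\mathcal A^0$. We fix a bounded right inverse $R$ of $\Phi_1$. The following consequence is essentially contained in [12].

**Corollary 2.2.** *If $w_0\in\mathcal A^0$ and $f\in L^1(0,T;\mathcal A^0)$, the solution of (2.2) belongs to $C([0,T];\mathcal A^0)$, and*
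$$\sup_t\|w(t)\|_{\mathcal A^0}\le C\big(\|w_0\|_{\mathcal A^0}+\|g\|_{L^2}+\|f\|_{L^1(0,T;\mathcal A^0)}\big),$$
*with $C$ uniform for bounded $T$.*

*Proof.* Extend inputs by zero. Then $\Phi_tg=\Phi_T\,g(\cdot+t-T)$ and $e^{t\Delta}w_0=\Phi_{1+t}Rw_0$. The claim follows from the continuity of translations in $L^2$ and Duhamel's formula. ∎

The drift term is unbounded on $\mathcal A^n$, so we remove it by Liouville's transformation. For $p,q\in\mathbb R^m$ put
$$
\Theta_p(z)=\int_0^zb_p,\qquad\theta(z)=\int_0^z\mu,\qquad W_p=\tfrac14b_p^2+(\kappa-\tfrac12)b_p',\qquad V=W_p+\tfrac12q\cdot\theta .
$$
If $F=e^{\Theta_p/2}v$, then $L_pF=e^{\Theta_p/2}(v''-W_pv)$. With $q=\dot p$, the equation $F_t=L_pF$ is therefore equivalent to
$$v_t=v_{xx}-Vv.\tag{2.3}$$

**Proposition 2.3.** *Let $p\in H^1(0,T;\mathbb R^m)$ and $k\in H^2(0,T;\mathbb R^2)$. Let $F_0\in\mathcal A^4$ satisfy $F_0=k(0)$ and $L_{p(0)}F_0=\dot k(0)$ at $\pm1$. Then the solution of*
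$$F_t=L_{p(t)}F,\qquad F(t,\pm1)=k_\pm(t),\qquad F(0)=F_0$$
*belongs to $C([0,T];\mathcal A^4)$, and $L_{p(t)}F(t)=\dot k(t)$ at $\pm1$ for every $t$.*

*Proof.* At the points $\pm1$ define
$$\alpha=e^{-\Theta_p/2}k,\qquad\beta=W_p\alpha+e^{-\Theta_p/2}\dot k .$$
These are $H^1$ functions of time, and $\dot\alpha=\beta-V\alpha$. The map $v\mapsto(v^{(4)},v(\pm1),v''(\pm1))$ is an isomorphism from $\mathcal A^4$ onto $\mathcal A^0\times\mathbb R^4$. Given $w(t)\in\mathcal A^0$, let $v(t)$ be the preimage of $(w(t),\alpha(t),\beta(t))$. Consider
$$
w_t=w_{xx}-(Vv)^{(4)},\qquad w(t,\pm1)=g_\pm:=\dot\beta_\pm+(Vv)''(\pm1),\tag{2.4}
$$
with $w(0)=(e^{-\Theta_{p(0)}/2}F_0)^{(4)}$.

The source and the boundary data are affine in $w(t)\in\mathcal A^0$, with Lipschitz constant $C(1+|q(t)|)$. Divide $[0,T]$ into finitely many intervals on which $\|1+|q|\|_{L^2}$ is small. Corollary 2.2 and the contraction principle then give a unique solution $w\in C([0,T];\mathcal A^0)$. Hence $v\in C([0,T];\mathcal A^4)$. The conditions on $F_0$ give $v(0)=e^{-\Theta_{p(0)}/2}F_0$.

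It remains to check (2.3). Let $\varphi$ be a Dirichlet eigenfunction, with $-\varphi''=\lambda\varphi$, and write $\{h\}=h(1)-h(-1)$. For $h\in\mathcal A^4$, Green's formula gives
$$
\langle h^{(4)},\varphi\rangle=\lambda^2\langle h,\varphi\rangle+\lambda\{h\varphi'\}-\{h''\varphi'\}.
$$
Problem (2.4) means that
$$
\tfrac d{dt}\langle w,\varphi\rangle=-\lambda\langle w,\varphi\rangle-\{g\varphi'\}-\langle(Vv)^{(4)},\varphi\rangle .
$$
Insert Green's formula with $h=v$ and with $h=Vv$, use $\dot\alpha=\beta-V\alpha$, and divide by $\lambda^2$. We obtain
$$
\tfrac d{dt}\langle v,\varphi\rangle=-\lambda\langle v,\varphi\rangle-\{\alpha\varphi'\}-\langle Vv,\varphi\rangle=\langle v''-Vv,\varphi\rangle,
$$
which is (2.3). The last assertion is the identity $v''(\pm1)=\beta_\pm$. ∎

We now return to the constant boundary values of (2.1), and regard $p$ as part of the state. Set
$$
\mathcal M=\{(F,p)\in\mathcal A^4\times\mathbb R^m:\ F(\pm1)=\pm(1-\kappa),\ L_pF(\pm1)=0\},\qquad\mathcal X=\mathcal A^0\times\mathbb R^m .
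$$
The smooth map
$$\chi(F,p)=\big((e^{-\Theta_p/2}F)^{(4)},p\big)$$
restricts to a bijection from $\mathcal M$ onto $\mathcal X$, with smooth inverse. In the variable $\xi=(w,p)=\chi(F,p)$, problem (2.4) reads
$$
w_t=w_{xx}+N(\xi,q),\qquad w(t,\pm1)=G_\pm(\xi,q),\qquad\dot p=q,\tag{2.5}
$$
where $N=-(Vv)^{(4)}$. To compute $G$, note that at $\pm1$ we have $v''=\beta=W_pv$, and
$$
\begin{aligned}
\dot\beta&=\big(\tfrac12b_p\,q\cdot\mu+(\kappa-\tfrac12)\,q\cdot\mu'-\tfrac12W_p\,q\cdot\theta\big)v,\\
(Vv)''&=(W_pv)''+\tfrac12(q\cdot\mu')v+(q\cdot\mu)v'+\tfrac12(q\cdot\theta)W_pv .
\end{aligned}
$$
Since $\kappa v(\pm1)=0$, adding the two lines gives
$$
G_\pm(\xi,q)=(W_pv)''(\pm1)+e^{-\Theta_p(\pm1)/2}\,F'(\pm1)\;q\cdot\mu(\pm1).\tag{2.6}
$$
Under (H1), the boundary data of $w$ can thus be chosen freely as long as $F'(\pm1)\ne0$.

The maps $N$ and $G$ are affine in $q$. Their coefficients are smooth in $\xi$, with derivatives bounded on bounded sets. By the implicit function theorem and the contraction argument above, the solution $\xi\in C([0,T];\mathcal X)$ is a $C^1$ function of $(\xi(0),q)\in\mathcal X\times L^2$. We call $(\xi(0),q)\mapsto\xi(T)$ the *end-point map*.

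The next result shows that every solution enters $\mathcal M$ immediately. It uses the following null controllability theorem [15, 9]. For $Y_t=Y_{xx}+a_1Y_x+a_0Y+\mathbf 1_\omega h$ on a bounded interval, with Dirichlet conditions and bounded coefficients $a_i(t,x)$, every $L^2$ datum can be steered to zero in any positive time by some $h\in L^2$. Here $\omega$ is any nonempty open subset.

**Proposition 2.4.** *Let $p\in H^1(0,T;\mathbb R^m)$ and $0\le s<t\le T$. Then $S_p(t,s)$ is bounded from $H^{-1}$ into*
$$\{Z\in\mathcal A^4:\ Z=L_{p(t)}Z=0\text{ at }\pm1\}.$$
*Consequently, every solution of (2.1) with $F(0)\in H^{-1}$ satisfies $(F(t),p(t))\in\mathcal M$ for $t>0$.*

*Proof.* Let $Z=S_p(\cdot,s)Z_0$. After the initial time, $Z$ is a strict solution, continuous with values in $H^1_0$. Difference quotients show that $Z_t$ solves the same Dirichlet problem with the source $-(q\cdot\mu)Z_x-\kappa(q\cdot\mu')Z$, which is square-integrable away from time $s$. Hence $Z_t\in L^2_{\rm loc}((s,t];H^2\cap H^1_0)$. We can therefore choose $t_1\in(s,t)$ with $L_{p(t_1)}Z(t_1)\in H^2\cap H_0^1$. In particular, $Z(t_1)\in H^4(I)$.

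Extend the profiles smoothly to $[-3,3]$, and extend $Z(t_1)$ to an $H^4$ function supported in $(-2,2)$. Let $Y$ start from this extension at time $t_1$ and solve $Y_t=L_pY+\mathbf 1_{(2,3)}h$ on $(-3,3)$. We choose $h$ so that $Y=0$ from some time $t_2<t$ on.

Interior energy estimates give
$$Y\in C([t_1,t];H^4_{\rm loc}(-2,2))\cap L^2(t_1,t;H^5_{\rm loc}(-2,2)).$$
Differentiating the equation in time, we get $Y_{tt}\in L^2(t_1,t;H^1_{\rm loc}(-2,2))$. Thus $k_\pm=-Y(\cdot,\pm1)$ belongs to $H^2(t_1,t)$, and $k(t_1)=\dot k(t_1)=0$ by the choice of $t_1$.

On $I$, the function $Z-Y$ has zero initial datum and boundary data $k$. Proposition 2.3 applies to it, and $Y$ vanishes near time $t$. So $Z(t)$ lies in the stated space. Boundedness follows from the closed graph theorem. For the last assertion, subtract from $F$ the solution that starts at $\chi^{-1}(0,p(0))$. ∎

## 3. Main result

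Define the set of admissible targets by
$$
\begin{aligned}
\mathcal P&=\Big\{u\in\mathcal A^3:\ u>0\text{ on }\overline I,\ \int_Iu=1\Big\}&&\text{in case (R)},\\
\mathcal P&=\Big\{u\in\mathcal A^4:\ u>0\text{ in }I,\ u(\pm1)=0,\ u'(-1)>0>u'(1),\ \int_Iu<1\Big\}&&\text{in case (A)}.
\end{aligned}
$$

**Theorem 3.1.** *Let the profiles satisfy i), (H1) and (H2). Then, for every $T>0$ and every initial probability measure $u_0$,*
$$\{u(T;u_0,p):\ p\in H^1(0,T;\mathbb R^m)\}=\mathcal P.\tag{3.1}$$
*When steering to $u_1\in\mathcal P$, one may also prescribe $p(0)$ arbitrarily, and prescribe any value of $p(T)$ such that*
$$
b_{p(T)}(\pm1)=\frac{u_1'(\pm1)}{u_1(\pm1)}\ \text{ in case (R)},\qquad b_{p(T)}(\pm1)=\frac{u_1''(\pm1)}{u_1'(\pm1)}\ \text{ in case (A)}.\tag{3.2}
$$
*The inclusion $\subset$ in (3.1) holds without (H1) and (H2).*

**Remark 3.2.** Hypothesis (H1) is necessary for (3.1), so at least two controls are needed. Indeed, every reachable state satisfies (3.2), by Proposition 2.4. The right-hand sides of (3.2) take all values in $\mathbb R^2$ on $\mathcal P$, as one sees from $ce^{P}$ and $ce^P\cos(\pi x/2)$ with $P$ quadratic.

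Hypothesis (H2) cannot simply be dropped. Take $\mu_0=0$ and $\mu=(1,x)$ in case (A). The evolution is then a limit of compositions of Gaussian transition kernels and multiplications by $\mathbf 1_I$. By Prékopa's theorem [22] it preserves log-concavity, whereas $\mathcal P$ contains functions that are not log-concave.

### 3.1. Proof of Theorem 3.1

Let $\mathcal F$ be the set of functions $F$ that correspond to elements of $\mathcal P$. It is open in the affine space $\{F\in\mathcal A^4:F(\pm1)=\pm(1-\kappa)\}$, and its elements satisfy $F'(\pm1)\neq0$.

#### 3.1.1. Reachable states belong to $\mathcal P$

By Propositions 2.3 and 2.4, $F\in C((0,T];\mathcal A^4)$. So $F$ is a classical solution up to the boundary for $t>0$.

In case (A), $u$ is nonnegative and not identically zero. The strong maximum principle and Hopf's lemma give $u>0$ in $I$ and $u_x(t,-1)>0>u_x(t,1)$ for $t>0$. The mass is then strictly decreasing, so $u(T)\in\mathcal P$.

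In case (R), the strong maximum principle gives $|F|<1$ and $u>0$ in $I$. Hopf's lemma for $F$ gives $u(T,\pm1)>0$. Again $u(T)\in\mathcal P$.

#### 3.1.2. Solving backward from the target

**Lemma 3.3.** *Assume (H1). Let $(F_1,p^1)\in\mathcal M$ satisfy $F_1'(\pm1)\ne0$, and put $\xi_1=(w_1,p^1)=\chi(F_1,p^1)$.*

*(a) For every $r>0$ there is a trajectory of (2.5), on an interval of positive length, that ends at $\xi_1$ and stays within distance $r$ of $\xi_1$.*

*(b) If any trajectory ending at $\xi_1$ is restricted to a sufficiently short final interval, the differential of the end-point map at this restriction is onto $\mathcal X$.*

*Proof.* (a) Decrease $r$ so that $|F'(\pm1)|$ is bounded below on the closed ball of centre $\xi_1$ and radius $r$. By (2.6) and (H1), there is on this ball a smooth map $Q(\xi,g)$, affine in $g\in\mathbb R^2$, with $G(\xi,Q(\xi,g))=g$. Put $\widetilde N(\xi,g)=N(\xi,Q(\xi,g))$. The pair $H=(\widetilde N,Q)$ satisfies
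$$
\|H(\xi,g)\|\le C(1+|g|),\qquad\|H(\xi,g)-H(\hat\xi,\hat g)\|\le C(1+|g|)\|\xi-\hat\xi\|+C|g-\hat g|.\tag{3.3}
$$

For $0<\tau\le1$, $h\in\mathcal A^0$ and $t\in[0,\tau]$, define
$$g^h(t)=(Rh)(1-\tau+t),\qquad y^h(t)=\Phi_{1-\tau+t}Rh .$$
Then $y^h$ solves the heat equation with boundary data $g^h$, and $y^h(\tau)=h$. Moreover,
$$\|g^h\|_{L^2}+\sup_t\|y^h(t)\|_{\mathcal A^0}\le C\|h\|_{\mathcal A^0},$$
with $C$ independent of $\tau$. This uniformity holds because the initial value $y^h(0)$ is left free.

Consider the pairs $(\xi,h)\in C([0,\tau];\mathcal X)\times\mathcal A^0$ with $\sup_t\|\xi(t)-\xi_1\|\le r$ and $\|h-w_1\|\le r$. Send such a pair to $((w^*,p^*),h^*)$, where
$$
\begin{aligned}
J(t)&=\int_0^te^{(t-s)\Delta}\widetilde N(\xi,g^h)\,ds,&h^*&=w_1-J(\tau),\\
w^*(t)&=y^{h^*}(t)+J(t),&p^*(t)&=p^1-\int_t^\tau Q(\xi,g^h)\,ds .
\end{aligned}\tag{3.4}
$$
By (3.3), Corollary 2.2 and the Cauchy–Schwarz inequality, both integrals are $O(\sqrt\tau)$, and so are their Lipschitz constants with respect to $(\xi,h)$. Also $\sup_t\|y^{w_1}(t)-w_1\|\to0$ as $\tau\to0$. For small $\tau$, the map is therefore a contraction of our set into itself. Its fixed point solves (2.5) with $q=Q(\xi,g^h)\in L^2$, and $\xi(\tau)=\xi_1$.

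(b) Linearize (2.5) along the given trajectory $(\bar\xi,\bar q)$. Near the final time, $\partial_qG$ has a uniformly bounded right inverse, and $\|\partial_\xi G\|+\|\partial_\xi N\|\le C(1+|\bar q|)$. So we can again take the boundary data $g$ as the input. The resulting map $H$ is linear in $(\xi,g)$, and
$$\|H(t,\xi,g)\|\le C(1+|\bar q(t)|)\|\xi\|+C|g|.$$
Replace $(w_1,p^1)$ in (3.4) by an arbitrary element of $\mathcal X$. On a short final interval, independent of that element, (3.4) is an affine contraction of the whole space. Its fixed point solves the linearized system and has the chosen final value. ∎

#### 3.1.3. Perturbing the initial state in a weak topology

Let $(\bar F,\bar p)$ be a trajectory in $\mathcal M$ on $[0,\tau]$. For $s\in(0,\tau)$ put
$$U_s=\{\rho\in H^1(0,\tau;\mathbb R^m):\ \rho=0\text{ on }[0,s]\}.$$
For $(Z,\rho)\in H^{-1}\times U_s$, let $F$ solve (2.1) with initial datum $\bar F(0)+Z$ and control $p=\bar p+\rho$. Define
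$$\mathcal E(Z,\rho)=\chi(F(\tau),p(\tau))\in\mathcal X .$$
This map is $C^1$. Indeed, $F(s)=\bar F(s)+S_{\bar p}(s,0)Z$, so Proposition 2.4 shows that the state at time $s$ lies in $\mathcal M$ and is smooth in $Z$. We then apply the end-point map on $[s,\tau]$.

Let $E_n$ be the span of the first $n$ Dirichlet eigenfunctions of $-\partial_x^2$ on $I$.

**Lemma 3.4.** *Suppose that the differential of the end-point map at $(\bar F,\bar p)$ is onto. Then $D\mathcal E(0,0)$ maps $E_n\times U_s$ onto $\mathcal X$ for large $n$ and small $s$.*

*Proof.* For $Z\in H^{-1}$ and any $\rho\in H^1(0,\tau;\mathbb R^m)$, let $\zeta$ solve
$$
\zeta_t=L_{\bar p}\zeta-(\rho\cdot\mu)\bar F_x-\kappa(\rho\cdot\mu')\bar F,\qquad\zeta(t,\pm1)=0,\qquad\zeta(0)=Z.\tag{3.5}
$$
Whenever $\zeta(\tau)\in\mathcal A^4$, put
$$\Lambda(Z,\rho)=D\chi(\bar F(\tau),\bar p(\tau))\,(\zeta(\tau),\rho(\tau)).$$

If $\rho\in U_s$, differentiating (2.1) shows that $\Lambda(Z,\rho)$ is defined and equals $D\mathcal E(0,0)(Z,\rho)$. If instead $\rho$ vanishes on $[\tau/2,\tau]$, then $\zeta(\tau)=S_{\bar p}(\tau,\tau/2)\zeta(\tau/2)$. In that case Proposition 2.4 and Duhamel's formula give
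$$
\|\Lambda(Z,\rho)\|\le C\big(\|S_{\bar p}(\tau/2,0)Z\|_{H^{-1}}+\|\rho\|_{L^2}\big).\tag{3.6}
$$
A fixed cutoff splits every $\rho$ into two terms of these types. Hence $\Lambda$ is bounded on $H^{-1}\times H^1$. It is onto, because every variation of the trajectory within $\mathcal M$ solves (3.5).

Let $P_n$ be the spectral projection of $H^{-1}$ onto $E_n$. For $s<\tau/4$, let $\eta_s$ be a Lipschitz cutoff with values in $[0,1]$, equal to $0$ on $[0,s]$ and to $1$ on $[2s,\tau]$. By (3.6),
$$
\|\Lambda(Z,\rho)-\Lambda(P_nZ,\eta_s\rho)\|\le C\|S_{\bar p}(\tau/2,0)(1-P_n)\|_{\mathcal L(H^{-1})}\|Z\|_{H^{-1}}+C\sqrt s\,\|\rho\|_{H^1}.
$$
The operator $S_{\bar p}(\tau/2,0)$ is compact on $H^{-1}$, so the first coefficient tends to zero as $n\to\infty$. Surjective operators form an open set, and the lemma follows. ∎

#### 3.1.4. Approximate steering to a family of states

**Lemma 3.5.** *Assume (H1) and (H2). Let $K$ be a compact metric space, and let $\sigma\mapsto F^\sigma$ be continuous from $K$ to $\mathcal F$. Fix $u_0$, $T'>0$ and $\varepsilon>0$. There are controls $p^\sigma\in H^1(0,T';\mathbb R^m)$ such that $F(T';p^\sigma)\in H^{-1}$ is continuous in $\sigma$ and*
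$$\|F(T';p^\sigma)-F^\sigma\|_{H^{-1}}<\varepsilon\qquad\text{for all }\sigma\in K.$$
*The values $p^\sigma(0)$ and $p^\sigma(T')$ can be any two prescribed vectors.*

*Proof.* It suffices to find a continuous family of controls in $L^2$. Mollification and modification near the endpoints then give a continuous family in $H^1$, with the prescribed values, that is uniformly close to it in $L^2$.

Let $u^\sigma\in\mathcal P$ correspond to $F^\sigma$. In case (R) set $\nu^\sigma=u^\sigma$. In case (A) set $\nu^\sigma=u^\sigma+(1-\int u^\sigma)\nu$, where $\nu$ is a continuous probability density supported so close to $1$ that $\|\nu\|_{H^{-1}}<\varepsilon/2$. In both cases it is enough to make $u(T')-\nu^\sigma$ uniformly small in the dual of $H^1(I)$. Fix a small $\eta>0$ and a large integer $n$.

**First step: waiting without losing mass.** We find a constant control $p_*$ for which $u_*=u(T';u_0,p_*)$ has mass greater than $1-\eta$. In case (R), take $p_*=0$.

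In case (A), use (H1) to choose $q$ with $q\cdot\mu(-1)=1$ and $q\cdot\mu(1)=-1$. Take $\phi\in C_c^\infty(I)$ with values in $[0,1]$, nondecreasing on $(-1,0)$ and nonincreasing on $(0,1)$. Let it equal $1$ on so large an interval that
$$\int\phi\,du_0>1-\eta/2,\qquad(q\cdot\mu)\phi'\ge\tfrac12|\phi'|.$$
Since $\phi''=0$ wherever $\phi'=0$, compactness gives $\phi''+b_{Mq}\phi'\ge-\eta/(2T')$ for large $M$. With $p_*=Mq$ we get $\frac d{dt}\int u\phi\ge-\eta/(2T')$, as required.

**Second step: transporting quantiles.** By §3.1.1, $u_*$ is continuous and positive in $I$. Let $y_1<\dots<y_n$ divide its mass into $n+1$ equal parts. Let $Y_1(\sigma)<\dots<Y_n(\sigma)$ do the same for $\nu^\sigma$. These points are continuous in $\sigma$, because $\nu^\sigma>0$ in $I$.

Lemma A.1 in the appendix gives a continuous $c:[0,1]\times K\to\mathbb R^m$ such that the solutions of
$$\partial_sy_j=c(s,\sigma)\cdot\mu(y_j),\qquad y_j(0,\sigma)=y_j,$$
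stay in $I$ and satisfy $|y_j(1,\sigma)-Y_j(\sigma)|<\eta$.

For $1\le j<n$ choose $\phi_j\in C_c^\infty((y_j,y_{j+1}))$, with values in $[0,1]$, such that $\int u_*\phi_j>(1-\eta)/(n+1)$. Extend it to $s\in[0,1]$ by solving $\partial_s\phi_j+(c\cdot\mu)\partial_x\phi_j=0$. Then $\phi_j(s,\cdot)$ is supported in $(y_j(s,\sigma),y_{j+1}(s,\sigma))$ and is bounded in $C^2$, uniformly in $(s,\sigma)$.

Use the control $p_*$ up to time $T'-\delta$, and then $p^\sigma(T'-\delta+\delta s)=\delta^{-1}c(s,\sigma)$. During the second phase,
$$\frac d{ds}\int u\phi_j=\delta\int u\,(\partial_x^2\phi_j+\mu_0\,\partial_x\phi_j)=O(\delta).$$
Moreover, $u(T'-\delta)\to u_*$ as $\delta\to0$. So, for some small $\delta$ independent of $\sigma$, $u(T')$ gives mass at least $(1-\eta)/(n+1)$ to each interval $(y_j(1,\sigma),y_{j+1}(1,\sigma))$.

**Third step: the error.** Suppose that a nonnegative measure $\lambda$ of mass at most $1$ gives mass at least $(1-\eta)/(n+1)$ to each of $n-1$ consecutive intervals $(x_j,x_{j+1})$. If $\|\psi\|_{H^1(I)}\le1$, then
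$$\Big|\int\psi\,d\lambda-\frac1{n+1}\sum_{j<n}\psi(x_j)\Big|\le C\Big(\eta+\frac1n\Big).$$
Indeed, the remaining mass is at most $\eta+2/(n+1)$, and the oscillations of $\psi$ on these intervals add up to at most $\|\psi'\|_{L^1}$.

Apply this to $u(T')$ and to $\nu^\sigma$, and use $|\psi(y_j(1,\sigma))-\psi(Y_j(\sigma))|\le\sqrt\eta$. The distance between the two measures in the dual of $H^1(I)$ is at most $C(\sqrt\eta+1/n)$, with an absolute constant $C$. ∎

#### 3.1.5. Conclusion

The last step uses a fixed point theorem to make finitely many approximate conditions exact, as in the work on controllability in projections [1, 23].

Let $u_1\in\mathcal P$ correspond to $F_1\in\mathcal F$. Let $p^1$ be a value of $p(T)$ satisfying (3.2), which exists by (H1). Then $(F_1,p^1)\in\mathcal M$. Lemma 3.3 gives $\tau\in(0,T)$ and a trajectory $(\bar F,\bar p)$ on $[0,\tau]$ that ends at $(F_1,p^1)$, has $\bar F(0)\in\mathcal F$, and satisfies the hypothesis of Lemma 3.4. Fix $n$ and $s$ as in that lemma.

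Choose a subspace $E\subset E_n$ of least dimension such that $D\mathcal E(0,0)$ maps $E\times U_s$ onto $\mathcal X$. Let $U$ be the orthogonal complement in $U_s$ of the kernel of $\partial_\rho\mathcal E(0,0)$. By minimality of $E$, the map $D\mathcal E(0,0)$ is an isomorphism from $E\times U$ onto $\mathcal X$.

The implicit function theorem gives $C^1$ maps $a(Z)\in E$ and $\rho(Z)\in U$, defined for $Z$ near $0$ in $H^{-1}$, such that
$$\mathcal E(Z-a(Z),\rho(Z))=\chi(F_1,p^1).\tag{3.7}$$
Local uniqueness implies $a(\sigma)=\sigma$ for small $\sigma\in E$.

Let $K\subset E$ be a small closed ball about $0$, such that $\bar F(0)+K\subset\mathcal F$ and $a$ is Lipschitz on a neighbourhood of $K$ in $H^{-1}$. Apply Lemma 3.5 with $T'=T-\tau$ and $F^\sigma=\bar F(0)+\sigma$. Prescribe the given value $p(0)$ at time $0$ and the value $\bar p(0)$ at time $T'$. Then $Z(\sigma)=F(T';p^\sigma)-\bar F(0)$ is continuous and within $\varepsilon$ of $\sigma$. For small $\varepsilon$, the map
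$$\sigma\mapsto\sigma-a(Z(\sigma))=a(\sigma)-a(Z(\sigma))$$
sends $K$ into itself. By Brouwer's theorem, $a(Z(\sigma))=0$ for some $\sigma\in K$.

Follow this control $p^\sigma$ by $\bar p+\rho(Z(\sigma))$. The two controls agree at the junction, so their concatenation belongs to $H^1(0,T;\mathbb R^m)$. By (3.7) it gives $F(T)=F_1$ and $p(T)=p^1$. ∎

### 3.2. Square-integrable controls

With the $L^2$ controls of [4], the reachable set still contains $\mathcal P$ under (H1) and (H2). We do not determine it exactly, but holomorphy in $D$ remains necessary.

**Proposition 3.6.** *Under assumption i), $u(T;u_0,p)$ extends holomorphically to $D$ for every $p\in L^2(0,T;\mathbb R^m)$.*

*Proof.* We use the parameter trick of [5]. Starting at a later time, we may assume that $F$ is a strict solution. Given $\ell\in(0,1)$, choose $h\in C_c^\infty(I)$ with $|h'|\le1$ and $h(0)=\ell$. For $z\in D$ put $X(t,x)=x+z\,t\,h(x)/T$. Since $|h(x)|\le1-|x|$, we have $X\in\overline D$. Also $X_x\in1+D$, so $\operatorname{Re}X_x^{-2}$ is bounded below by a positive constant, locally uniformly in $z$.

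For real $z$, the function $Y(t,x)=F(t,X(t,x))$ has the same initial and boundary data as $F$, and solves
$$Y_t=X_x^{-1}(X_x^{-1}Y_x)_x+(X_t-b_p(X))X_x^{-1}Y_x-\kappa b_p'(X)Y .$$
For every $z\in D$, multiplication by $-\overline{Y_{xx}}$ gives
$$\tfrac d{dt}\|Y_x\|_{L^2}^2+c\|Y_{xx}\|_{L^2}^2\le C(1+|p|^2)\|Y\|_{H^1}^2 .$$
By Gronwall's lemma and Galerkin's method, the problem is well posed in $H^1_tL^2_x\cap L^2_tH^2_x\subset C_tH^1_x$, also with a source in $L^2$. Its coefficients are holomorphic in $z$, and hence so is $Y(T,0)$. For real $z$ this value is $F(T,\ell z)$. Thus $F(T)$ extends holomorphically to $\ell D$ for every $\ell<1$. ∎

## 4. Scalar-input results

One control can govern one endpoint. In this section we consider (1.1) on $(0,1)$, as in [4], with (R) or (A) at $x=0$ and $x=1$. We take $m=1$, $\mu_0=0$, and an odd profile $\mu=\mu_1$ satisfying i). Initial data are finite real measures, of mass one in case (R). Define the ground state solution $\psi$, a function $f$ and a space $\mathcal Y$ by
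$$
\begin{aligned}
&\text{(R)}&&\psi=1,&&f=\mu,&&\mathcal Y=\Big\{u\in\mathcal A^3\text{ even}:\int_0^1u=1\Big\},\\
&\text{(A)}&&\psi=\sqrt2\,e^{-\pi^2t}\sin\pi x,&&f=(\mu\sin\pi x)',&&\mathcal Y=\{u\in\mathcal A^4\text{ odd}:u(1)=0\}.
\end{aligned}
$$
We give $\mathcal Y$ the distance of $\mathcal A^3$ or $\mathcal A^4$, respectively, and put $f_n=\int_0^1f\sin(n\pi x)\,dx$.

**Theorem 4.1.** *In this setting, every state reached at a time $T>0$ with $p\in H^1(0,T)$ belongs to $\mathcal Y$. Conversely, assume that $\mu(1)\ne0$ and that $f_n\neq0$ for all $n\ge1$. Then for every $T>0$ there is $r_T>0$ with the following property. Every initial datum with $\|u_0-\psi(0)\|_{L^2}<r_T$ can be steered in time $T$, by some $p\in H^1(0,T)$, to every $u_1\in\mathcal Y$ within distance $r_T$ of $\psi(T)$.*

*Proof.* Let $F$ be the odd extension of $\int_{[0,x]}u$ in case (R), and of $u$ in case (A). It solves (2.1) on $I$, so the first assertion follows from Proposition 2.4.

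For the converse, restrict all spaces to odd functions and to boundary data with $g_-=-g_+$. After taking odd parts, $R$ respects this restriction. By (2.6), the condition $\mu(1)\neq0$ replaces (H1) in Lemma 3.3. Apply Lemmas 3.3(b) and 3.4 to the ground state trajectory, with $\bar p=0$, on a final interval of length $\tau<T$. We relabel that interval $[0,\tau]$. For small $s$, the operator $\Lambda$ is onto when restricted to $H^{-1}_{\rm odd}\times U_s$.

We show that the control variations alone suffice. Given an odd $Z\in H^{-1}$, we seek $\rho\in H_0^1(s,\tau)$ such that $\zeta(\tau)=0$ in (3.5). That equation is now $\zeta_t=\zeta_{xx}-\gamma(t)f$, where $\gamma$ is $\rho$ times a smooth positive function. Let $\lambda_n=n^2\pi^2$, and let $Z_n$ be the sine coefficients of $Z$, normalized like $f_n$. With $\gamma(s)=0$, the conditions to be met are
$$
\int_s^\tau\dot\gamma\,dt=0,\qquad\int_s^\tau e^{-\lambda_n(\tau-t)}\dot\gamma\,dt=-\lambda_ne^{-\lambda_n\tau}\frac{Z_n}{f_n}\quad(n\ge1).
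$$
Since $f(0)=0\ne f(1)$, integration by parts and the hypothesis on $f_n$ give $|f_n|\ge c/n$. The right-hand sides are therefore $O(e^{-\lambda_n\tau/2})$.

By [14], the family $\{e^{-\lambda_nt}\}_{n\ge0}$ has a biorthogonal family in $L^2(0,\tau-s)$ whose norms are $O(e^{\varepsilon\lambda_n})$ for every $\varepsilon>0$. So the moment problem has a solution $\dot\gamma\in L^2$. Thus $\Lambda(Z,0)=-\Lambda(0,\rho)$, and $\partial_\rho\mathcal E(0,0)$ is onto.

By the implicit function theorem, $\mathcal E(Z,\rho)=\xi$ can be solved for $\rho\in U_s$ whenever $Z$ is small in $H^{-1}_{\rm odd}$ and the odd state $\xi$ is close to $\mathcal E(0,0)$. Let $F_1$ correspond to a target $u_1$ near $\psi(T)$, and put $p^1=F_1''(1)/(\mu(1)F_1'(1))$. Then $(F_1,p^1)\in\mathcal M$, and $\chi(F_1,p^1)$ is close to $\mathcal E(0,0)$. Using the zero control up to time $T-\tau$ makes $Z$ small, and the proof is complete. ∎

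The hypotheses hold for the harmonic trap $\mu(x)=x$. In case (R), $f_n=(-1)^{n+1}/(n\pi)$. In case (A), $f_1=1/4$ and $f_n=(-1)^nn/(n^2-1)$ for $n\ge2$, as in [4, Remark 5.2]. With reflecting walls, the restriction on the initial datum can be removed.

**Theorem 4.2.** *Let $\mu(x)=x$ in case (R), and let $T>0$. There is a neighbourhood of $1$ in $\mathcal Y$ whose elements are reachable in time $T$, with $p\in H^1(0,T)$, from every probability measure on $[0,1]$.*

*Proof.* The states $F$ are odd nondecreasing functions from $I$ to $[-1,1]$. Write $\widetilde F$ for the extension of $F$ by $\operatorname{sgn}x$ outside $I$. Let $\mathcal C_t(F)$ be the $L^2$ closure of the states reached from $F$ in time at most $t$ with bounded controls. By continuity in the initial datum, $\hat F\in\mathcal C_t(F)$ implies $\mathcal C_{t'}(\hat F)\subset\mathcal C_{t+t'}(F)$.

It suffices to prove that the function $x$ lies in $\mathcal C_t(F)$ for every $t>0$. Indeed, free evolution does not increase $\|F-x\|_{L^2}$. By density, a control in $H_0^1(0,T-\tau)$ then makes $F(T-\tau)-x$ as small as the preceding proof requires.

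*Dilations.* We claim that $\widetilde F(\lambda\,\cdot)\in\mathcal C_t(F)$ for all $\lambda,t>0$. After an arbitrarily short free evolution, we may assume that $F(x)\to1$ as $x\to1$. Apply $p=-\delta^{-1}\log\lambda$ during a time $\delta$. At time $\delta s$, test (2.1) against $\lambda^s\phi(\lambda^sx)$, where $\phi$ is smooth and compactly supported in $|x|<\min(1,\lambda)$. The pairing changes by $O(\delta)$. So the final state converges weakly to $F(\lambda x)$ on $|x|<\min(1,1/\lambda)$. Monotonicity and the bound $|F|\le1$ upgrade this to convergence to $\widetilde F(\lambda\,\cdot)$ in $L^2(I)$.

*Accelerated diffusion.* Fix $h>0$. Dilate by $\lambda$, wait for a time $h/\lambda^2$, and dilate by $1/\lambda$. The result is the restriction to $I$ of the heat flow of $\widetilde F$ on $(-\lambda,\lambda)$, with boundary values $\pm1$, at time $h$. Let $\lambda\to\infty$. By the maximum principle,
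$$\mathcal T_hF:=(\Gamma_h*\widetilde F)|_I\in\mathcal C_t(F)\qquad\text{for all }t>0,$$
where $\Gamma_h$ is the heat kernel of $\mathbb R$. The same holds for all iterates of $\mathcal T_h$, which form the usual projection scheme for reflected Brownian motion.

*Iteration.* Put $K_hZ=(\Gamma_h*\mathbf 1_IZ)|_I$. Then $\mathcal T_hF-x=K_h(F-x)+e_h$, where on $I$
$$|e_h|\le\Gamma_h*(|x|-1)_+\le C\sqrt h\,(1-K_h1).$$
The last step uses $\mathbb E(\mathcal N-a)_+\le C\,\mathbb P(\mathcal N>a)$ for a standard Gaussian $\mathcal N$ and $a\ge0$. By induction,
$$|\mathcal T_h^nF-x|\le K_h^n|F-x|+C\sqrt h .$$
Since $\sup_IK_h1<1$, we conclude by letting $n\to\infty$ and then $h\to0$. ∎

## 5. Applications

We return to the interval $I=(-1,1)$.

### 5.1. Polynomial drifts

Let $\mu_1=1$, and let $\mu_2$ be a polynomial of degree at least $3$ with $\mu_2(1)\ne\mu_2(-1)$. Then (H1) holds. The Lie algebra contains all derivatives of $\mu_2$, and hence all polynomials of degree at most $3$. Since $[x^2,x^n]=(n-2)x^{n+1}$, it contains every polynomial, and (H2) follows by Lagrange interpolation. So Theorem 3.1 applies with two controls, the least possible number.

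For example, in case (R) consider the truncated Cauchy density $c_a/(x^2+a^2)$, with $a>0$. From any initial law and in any time, it is reachable with $H^1$ controls if and only if $a>1$. For $a<1$ it is not reachable even with $L^2$ controls, by Proposition 3.6.

### 5.2. Gibbs states and trajectories

Assume (H1) and (H2). In case (R), let $p^1\in\mathbb R^m$, and let $u_1=e^{\Theta_{p^1}}/\int_Ie^{\Theta_{p^1}}$ be the corresponding Gibbs density. It belongs to $\mathcal P$ and satisfies (3.2) with $p(T)=p^1$. Every law can thus be brought exactly to this equilibrium in any time $T>0$. It stays there if the control is kept equal to $p^1$, and the control is continuous at time $T$.

Under either boundary condition, the set (3.1) does not depend on $u_0$. Hence every probability measure can be steered, in any positive time, onto any trajectory that starts from another probability measure and is driven by an $H^1$ control.

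### 5.3. Minimal time under absorbing boundary conditions

Assume (H1), (H2), (A) and $\mu_0=0$. The ground state solution is $\psi(t,x)=e^{-\pi^2t/4}\cos(\pi x/2)$, and its mass is $\frac4\pi e^{-\pi^2t/4}$. Let $u_0$ be a nonnegative measure on $I$ with mass $M\in(0,\infty)$. By linearity and Theorem 3.1, $\psi(T)$ is reachable from $u_0$ at a time $T>0$, with $H^1$ controls, if and only if
$$T>\frac4{\pi^2}\log\frac4{\pi M}.$$
The semi-global times of [4, Section 4], obtained with one control, grow with the distance of $u_0$ from the ground state. With two suitable controls and nonnegative data, only the mass of $u_0$ matters.

## Appendix A

We prove the finite-dimensional result used in Lemma 3.5. It is a version with parameters of the controllability of point ensembles (see [2]), and its proof uses the oscillating controls of Kurzweil and Jarník [19]. Let $C_n=\{y\in I^n:y_1<\dots<y_n\}$.

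**Lemma A.1.** *Assume (H2). Let $y^0\in C_n$, let $Y:K\to C_n$ be continuous on a compact metric space, and let $\eta>0$. There is a continuous $c:[0,1]\times K\to\mathbb R^m$ such that the solution of $\partial_sy_j=c(s,\sigma)\cdot\mu(y_j)$ starting at $y^0$ stays in $C_n$ and satisfies $|y(1,\sigma)-Y(\sigma)|<\eta$.*

*Proof.* Let $X_l(y)=(\mu_l(y_1),\dots,\mu_l(y_n))$ for $1\le l\le m$. This lifting preserves brackets. By (H2), the Lie algebra generated by the $X_l$ spans $\mathbb R^n$ at every point of $C_n$.

The paths $\gamma(s,\sigma)=(1-s)y^0+sY(\sigma)$ lie in a compact subset of the convex set $C_n$. We can therefore extend our list to fields $X_1,\dots,X_N$ that span $\mathbb R^n$ along these paths, each new field being the bracket of two earlier ones. Taking least-norm coefficients, we write
$$\partial_s\gamma=\sum_{l\le N}c_l(s,\sigma)X_l(\gamma)$$
with continuous $c_l$.

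We now remove the last field $X_N=[X_i,X_j]$, at the price of an arbitrarily small uniform change in the trajectories. After mollification, we may assume that $\partial_sc_N$ is continuous. Replace $c_NX_N$ by $a_1X_i+a_2X_j$, where
$$a_1=\sqrt{2\omega}\cos\omega s,\qquad a_2=\sqrt{2\omega}\,c_N\sin\omega s .$$
Put $A_1=\sqrt{2/\omega}\,\sin\omega s$ and $A_2=-\sqrt{2/\omega}\,c_N\cos\omega s$, so that $\partial_sA_k=a_k+O(\omega^{-1/2})$. Up to terms whose primitives are $O(\omega^{-1})$, the products $A_1a_1$, $A_1a_2$, $A_2a_1$, $A_2a_2$ equal $0$, $c_N$, $-c_N$, $0$.

As long as the new trajectory $y$ stays in a fixed compact subset of $C_n$, we have $\partial_sy=O(\sqrt\omega)$. Two integrations by parts then give
$$
\int_0^s\big(a_1X_i(y)+a_2X_j(y)\big)=\int_0^sc_N\,(DX_j\,X_i-DX_i\,X_j)(y)+O(\omega^{-1/2}),
$$
uniformly in $(s,\sigma)$. By Gronwall's lemma and continuation, the new trajectories exist on $[0,1]$ for large $\omega$ and converge uniformly to the old ones. The new coefficients are continuous in $(s,\sigma)$. Repeating this step $N-m$ times proves the lemma. ∎
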